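# Minimax Total Variation Bounds for Spectral Ranking with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral ranking algorithms estimate the weights of a multinomial logit (MNL) model from the stationary distribution of a random walk. Suppose that sets of at most $m$ out of $n$ items are compared $L$ times each. Agarwal et al. (2018) bounded the total variation error of their accelerated spectral ranking (ASR) algorithm by $O\big(\kappa\rho\mu^{-1}\sqrt{(m+\log n)/L}\big)$. Here $\mu$ is the spectral gap of the walk, $\rho$ is a degree ratio, and $\kappa\ge\log(1/w_{\min})$. We prove that the same algorithm has error

$$O\left(\sqrt{\frac{\rho\,(m+\log n)}{\mu\,(1+\mu d_{\min})\,L}}\right),$$

where $d_{\min}$ is the minimum degree. This holds for every connected design, every weight vector and every $L\ge1$. Above an explicit threshold on $L$, the term $\log n$ can be dropped from the mean squared error. We prove a minimax lower bound that matches the resulting rate in all five parameters, over designs in which sets may be repeated. We also show that a threshold growing like $\log n$ is necessary for every estimator.

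## 1. Introduction

Rank aggregation turns the winners of many small contests into one score per item. When the items are products, the normalized scores are market shares, and total variation distance is the largest error in the share of any group of products. Such scores are often very uneven, with a few popular items and a long tail that is almost never chosen. A useful guarantee should not deteriorate merely because the tail is light.

The standard model for these data is the MNL model, in which item $i$ wins a comparison on a set $S$ with probability $w_i/\sum_{j\in S}w_j$. Its restriction to pairs is the Bradley-Terry-Luce (BTL) model. Rank centrality (RC; Negahban et al., 2017), Luce spectral ranking (LSR; Maystre & Grossglauser, 2015) and ASR (Agarwal et al., 2018) all estimate $\mathbf w$ through a random walk on the items. Agarwal et al. showed that the three return the same estimate $\hat{\mathbf w}$. Their Theorem 1 states that, if the empirical walk is irreducible, then with high probability

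$$\|\hat{\mathbf w}-\mathbf w\|_{TV}\le \frac{C\kappa\rho}{\mu}\sqrt{\frac{\max\{m,\log n\}}{L}},\qquad \kappa=\log\frac{\rho}{w_{\min}}. \tag{1}$$

Much sharper results are known when the dynamic range $b=w_{\max}/w_{\min}$ is bounded. Hajek et al. (2014), Shah et al. (2016) and Seshadri et al. (2020) analyze constrained maximum likelihood. Hendrickx et al. (2019; 2020) obtain rates in terms of effective resistance. Bong & Rinaldo (2022) and Chen (2023) replace $b$ by Fisher information or by local weight ratios. Fan et al. (2026), Lee et al. (2026), Yang & Ma (2026) and Han et al. (2026) give entrywise guarantees on general designs. Like (1), these guarantees degenerate when a single weight tends to zero. As far as we know, the correct form of (1) for unrestricted weights has remained open.

In this paper we determine that form. The proof of (1) multiplies the largest row error of the empirical walk by a mixing time (Mitrophanov, 2005). We use an entropy identity instead. It loses only the square root of the spectral gap, benefits from averaging over the sets that contain an item, and tolerates a very light item winning by chance.

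### 1.1. Our Contributions

1. **Improved Error Bounds:** Theorem 1 improves (1) by a factor of order $\kappa\sqrt{\rho\,(d_{\min}+1/\mu)}$. It applies to the unmodified algorithm, with no assumption on the weights and no irreducibility assumption.

2. **Matching Lower Bounds:** Theorem 3 shows that no estimator has a better rate in these parameters. Corollary 1 determines the minimax sample complexity up to constants, except for one additive term in one parameter range.

3. **Balanced Comparisons:** When no winning probability is small, Theorem 2 gives a finer bound for multiway spectral ranking. For pairs, its leading term is the average effective resistance.

### 1.2. Organization

Section 2 fixes notation and Section 3 recalls ASR. Section 4 states the upper bounds and compares them with earlier work. Section 5 states the lower bounds. The proofs are in the supplemental material.

## 2. Problem Setting and Preliminaries

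There are $n\ge2$ items with positive weights $\mathbf w$ summing to one. A *design* is a list of sets $S_1,\dots,S_d\subseteq[n]$ with $2\le|S_a|\le m$. A set may be listed several times, which allows unequal numbers of comparisons. We assume that the graph joining items that share a set is connected.

Each listed set is compared $L$ times, and all outcomes are independent. Put $W_a=\sum_{i\in S_a}w_i$. Item $j\in S_a$ wins with probability $p_{aj}=w_j/W_a$, and $\hat p_{aj}$ is its observed frequency of winning. Both vanish for $j\notin S_a$. We write $a\ni i$ for $i\in S_a$, and set

$$d_i=|\{a:a\ni i\}|,\qquad d_{\min}=\min_i d_i,\qquad d_{\rm avg}=\sum_i w_id_i=\sum_aW_a,\qquad \rho=\frac{d_{\rm avg}}{d_{\min}}.$$

The loss is $\|\hat{\mathbf w}-\mathbf w\|_{TV}=\frac12\|\hat{\mathbf w}-\mathbf w\|_1$. For vectors $q,\phi$ we write $q(\phi)=\sum_jq_j\phi_j$, and products of vectors are entrywise. The symbols $C,c$ denote positive absolute constants. For $\delta\in(0,1)$ we put $\Lambda=\log(2n/\delta)$.

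## 3. The Accelerated Spectral Ranking Algorithm

Define the transition matrices

$$P_{ij}=\frac1{d_i}\sum_{a\ni i}p_{aj},\qquad \hat P_{ij}=\frac1{d_i}\sum_{a\ni i}\hat p_{aj}.$$

The walk $\mathbf P$ is reversible, with stationary distribution $\pi_i=d_iw_i/d_{\rm avg}$. Let $\mu$ be its spectral gap. ASR computes a stationary distribution $\hat\pi$ of $\hat{\mathbf P}$ by the power method, and returns the probability vector with $\hat w_i\propto\hat\pi_i/d_i$.

The power method always converges. Indeed, a recurrent item has won some comparison and hence has a self loop, so every recurrent class is aperiodic. Our bounds hold for every stationary distribution of $\hat{\mathbf P}$. By Proposition 1 of Agarwal et al. (2018), they also apply to RC and LSR.

We will use the matrices and *leverage scores*

$$\mathbf H_a=W_a\big(\mathrm{diag}(p_a)-p_ap_a^\top\big),\qquad \mathbf H=\sum_a\mathbf H_a,\qquad \ell_a=\mathrm{tr}(\mathbf H^+\mathbf H_a).$$

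The scores sum to $n-1$, the rank of $\mathbf H$.

## 4. Sample Complexity Bounds

The following is our main result.

**Theorem 1.** *Consider any connected design, any positive weights $\mathbf w$, and any $\delta\in(0,1)$.*

*(a) For every $L\ge1$, with probability at least $1-\delta$,*

$$\|\hat{\mathbf w}-\mathbf w\|_{TV}\le C\sqrt{\frac{\rho\,(m+\Lambda)}{\mu\,(1+\mu d_{\min})\,L}}.$$

*(b) If*

$$L\ge C\min\left\{\frac{m+\Lambda/d_{\min}}{\mu},\ \frac{m+\Lambda}{\mu^2d_{\min}}\right\}, \tag{2}$$

*then*

$$\mathbb E\|\hat{\mathbf w}-\mathbf w\|_{TV}^2\ \le\ \frac{32\sum_aW_a\ell_a}{\mu\, d_{\min}L}+\delta\ \le\ \frac{64\,\rho\, m}{\mu\,(1+\mu d_{\min})\,L}+\delta .$$

Condition (2) allows $\delta$ to decrease exponentially in $L$.

The proof, in Appendix A, bounds the Dirichlet form of $\sqrt{\hat\pi/\pi}$. The link between this form and relative entropy goes back to Donsker & Varadhan (1975). Guillin et al. (2009) and Birrell & Rey-Bellet (2020) combine such quantities with Poincaré inequalities. On its own, that idea gains nothing from large degrees. We obtain the gain by discounting the wins of each item that has won too often, and bounding the cost of the discounts. The discount has the form of an empirical likelihood weight (Owen, 2001).

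**Example 1.** *A no-choice option of weight $1/2$ is paired with each of $n-1$ products, whose weights are arbitrary. Then $\mu\ge1/2$ and $\rho=n/2$. For error $\varepsilon$, the bound (1) requires $L$ of order $n^2\kappa^2\log n/\varepsilon^2$, and $\kappa$ can be arbitrarily large. Theorem 1(b) requires $L=O(n/\varepsilon^2)$.*

More can be said when all comparisons are balanced. Let $p_{\min}=\min_{a}\min_{j\in S_a}p_{aj}$ and $W_{\max}=\max_aW_a$. Let $0=\gamma_1<\gamma_2\le\dots\le\gamma_n$ be the eigenvalues of $\mathrm{diag}(\mathbf w)^{-1}\mathbf H$.

**Theorem 2.** *If $L\ge C\Lambda/(\gamma_2\,p_{\min})$, then*

$$\mathbb E\|\hat{\mathbf w}-\mathbf w\|_{TV}^2\le \frac{CW_{\max}}{L}\left(\sum_{i=2}^n\frac1{\gamma_i}+\frac{n\Lambda}{\gamma_2^2\,p_{\min}L}\right)+\delta .$$

The proof is in Appendix B.

**Discussion/Comparison.** Take $\delta$ polynomially small in $n$. Compared with (1), Theorem 1(a) reduces the sufficient value of $L$ by a factor of order $\kappa^2\rho\,(d_{\min}+1/\mu)$. This is at least $\log^2n$ on every instance. The bound also stays finite as $b\to\infty$ with $\mu$ and $\rho$ fixed, unlike the later results cited in Section 1.

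For bounded $b$, Theorem 2 is the relevant comparison. Consider pairs, and let $\lambda_i$ be the Laplacian eigenvalues of the comparison multigraph and $R_{\rm avg}$ its average effective resistance. Then $W_{\max}\le2b/n$, $p_{\min}\ge1/(2b)$, and $\gamma_i\ge\lambda_i/(2b)$ by the Courant-Fischer theorem. So whenever $\lambda_2L\ge Cb^2\Lambda$,

$$\mathbb E\|\hat{\mathbf w}-\mathbf w\|_{TV}^2\le C\left(\frac{b^2R_{\rm avg}}{L}+\frac{b^4\Lambda}{(\lambda_2L)^2}\right)+\delta .$$

Under the same condition, Yang & Ma (2026) bound the entrywise error of RC by $Cb\log^{3/2}n/\sqrt{\lambda_2L}$. For bounded $b$, Han et al. (2026) bound the error of maximum likelihood on the pair $i,j$ by a multiple of $\sqrt{R_{ij}\log n/L}+\log^2n/(\lambda_2L)$. Our mean squared bound is smaller than the total variation bounds these results imply, although their norm is stronger than ours. On particular poorly connected graphs with bounded $b$, guarantees for other estimators (Hendrickx et al., 2019; Chen, 2023) can apply at smaller $L$ than Theorem 2.

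## 5. Minimax Lower Bounds

Fix integers $m\ge2$ and $k\ge1$, reals $\rho_0\ge2$ and $0<\mu_0\le1/200$, and an integer $n\ge\rho_0m^2/\mu_0$. Let $\mathcal C$ be the class of pairs (design, $\mathbf w$) with at most $n$ items, sets of size $m$, and

$$d_{\min}\ge k,\qquad \rho\le\rho_0,\qquad \mu\ge\mu_0 .$$

Let $\mathcal R(L)=\inf_{\tilde{\mathbf w}}\sup_{\mathcal C}\mathbb E\|\tilde{\mathbf w}-\mathbf w\|_{TV}$, where the infimum is over all estimators that know the design.

**Theorem 3.** *(a) For every $L\ge1$,*

$$\mathcal R(L)\ge c\min\left\{1,\sqrt{\frac{\rho_0\,m}{\mu_0(1+\mu_0k)L}}\right\}.$$

*(b) If $L\le\log n/(400\mu_0k)$, then $\mathcal R(L)\ge1/16$.*

The proof is in Appendix C. Its designs have distinct sets when $k=1$, and repeated sets when $k>1$. We do not claim that the dependence on $d_{\min}$ remains optimal if repetition is forbidden.

**Corollary 1.** *For $0<\varepsilon\le c$, let $L^*$ be the least $L\geq 1$ with $\mathcal R(L)\le\varepsilon$, and put*

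$$A=\frac{\rho_0m}{\mu_0(1+\mu_0k)\varepsilon^2}.$$

*Then*

$$c\left(A+\frac{\log n}{\mu_0k}\right)\le L^*\le\left\lceil C\left(A+\min\left\{\frac m{\mu_0}+\frac{\log n}{\mu_0k},\ \frac{m+\log n}{\mu_0^2k}\right\}\right)\right\rceil,$$

*and ASR attains the upper bound. In particular,*

$$L^*=\Theta\left(1+A+\frac{\log n}{\mu_0k}\right)$$

*if $\mu_0k\le1$, or $\varepsilon^2\le\rho_0m/\log n$, or $\log n\ge mk$, or $\mu_0$ is an absolute constant.*

## 6. Conclusion and Future Work

Spectral ranking attains the minimax total variation rate for MNL weights in terms of set size, degrees and spectral gap, with no restriction on the dynamic range. One gap remains. When none of the four conditions in Corollary 1 holds, we place the coefficient of $\log n$ only between $1/(\mu_0k)$ and $1/(\mu_0^2k)$. It would also be interesting to find the minimax rate for designs with large degrees and no repeated sets.

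# Supplemental Material

## A. Proof of Theorem 1

We first reduce the problem to a Dirichlet form. We then prove a deterministic inequality with free parameters, and make two choices of these parameters.

Put $N=Ld_{\min}$ and $\nu_a=W_a/d_{\rm avg}$. Then

$$\sum_a\nu_a=1,\qquad \nu_a\le\frac1{d_{\min}},\qquad \nu_ap_{aj}=\frac{\pi_j}{d_j}\quad(j\in S_a). \tag{3}$$

Individual comparisons are indexed by $t$. Comparison $t$ is on the set $S_{a(t)}$ and has winner $y_t$.

### A.1. Reduction to a Dirichlet form

By (3), $\langle\phi,\mathbf P\phi\rangle_\pi=\sum_a\nu_ap_a(\phi)^2\ge0$. So $\mathbf P$ has nonnegative spectrum, $\mu\le1$, and

$$\mathcal E(\phi):=\langle\phi,(\mathbf I-\mathbf P)\phi\rangle_\pi=\sum_a\nu_a\mathrm{Var}_{p_a}(\phi)=\frac{\phi^\top\mathbf H\phi}{d_{\rm avg}}\ \ge\ \mu\,\mathrm{Var}_\pi(\phi), \tag{4}$$

where $\mu$ is the best constant.

For a vector $v$ with zero sum, let $\|v\|_*=\sup\{v(\phi):\mathcal E(\phi)\le1\}$. Thus $\|v\|_*^2=d_{\rm avg}\,v^\top\mathbf H^+v$. Define

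$$g=\sqrt{\hat\pi/\pi},\qquad u=g-1,\qquad V=\sum_a\nu_a(\hat p_a-p_a).$$

**Lemma 1.** *We have*

$$\ell_a\le\frac{2m}{1+\mu d_{\min}},\qquad \mathbb E\|V\|_*^2=\frac1L\sum_a\nu_a\ell_a,$$

*and*

$$\|\hat{\mathbf w}-\mathbf w\|_{TV}^2\le\rho\,\pi(u^2),\qquad \pi(u^2)\le\frac{2\,\mathcal E(g)}\mu. \tag{5}$$

*Proof.* For $y\sim p_a$ we have $\ell_a=\nu_a\mathbb E\|e_y-p_a\|_*^2$. Independence then gives the formula for $\mathbb E\|V\|_*^2$.

By (4) and Cauchy-Schwarz, $\|v\|_*^2\le\mu^{-1}\sum_jv_j^2/\pi_j$. Hence, by (3),

$$\ell_a\le\frac1\mu\sum_{j\in S_a}\frac{\nu_ap_{aj}}{\pi_j}\le \frac m{\mu d_{\min}}.$$

Also $\ell_a\le\mathrm{rank}\,\mathbf H_a\le m$, because $0\preceq\mathbf H_a\preceq\mathbf H$. The smaller of these two bounds is at most $2m/(1+\mu d_{\min})$.

Next, $\hat w_i=w_ig_i^2/w(g^2)$. Le Cam's inequality gives

$$\|\hat{\mathbf w}-\mathbf w\|_{TV}^2\le1-\Big(\sum_i\sqrt{w_i\hat w_i}\Big)^2=1-\frac{w(g)^2}{w(g^2)}=\min_{x\in\mathbb R}w\big((1-xg)^2\big)\le w(u^2).$$

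Since $w_i\le\rho\pi_i$, the first part of (5) follows. Finally, $\pi(g^2)=1$ and $0\le\pi(g)\le1$, so $\pi(u^2)=2(1-\pi(g))\le2\mathrm{Var}_\pi(g)$. Now apply (4). □

### A.2. A deterministic inequality

Define $\Gamma(r)=r-1$ for $0\le r\le e$, and $\Gamma(r)=5\log r$ for $r>e$. Then $\Gamma(r)\ge\log r$ for all $r>0$, and $0\le\Gamma(r)\le5\log r$ for $r\ge1$.

**Lemma 2.** *For $x,h,r>0$,*

$$2h^2\log\frac xh\le\frac{x^2}r+h^2(\log r-1), \tag{6}$$

$$2h^2\log\frac xh\le2(x-h)+\frac{(x-1)^2}r+(h-1)^2\big(\Gamma(r)-1\big). \tag{7}$$

*Both also hold for $x=h=0$ if the left side is read as $0$.*

*Proof.* Inequality (6) is $\log z\le z-1$ at $z=x^2/(rh^2)$. For (7) there are three cases.

Case 1: $r\le e$. The left side is at most

$$2h(x-h)=2(x-h)+2(h-1)(x-1)-2(h-1)^2.$$

Now use $2(h-1)(x-1)\le(x-1)^2/r+r(h-1)^2$.

Case 2: $r>e$ and $h\le2$. Write $\log(x/h)=\log(x/h^2)+\log h$ and apply $\log z\le z-1$ twice. The left side is at most $2(x-h)+2h(h-1)^2$, and $2h\le4\le\Gamma(r)-1$.

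Case 3: $r>e$ and $h>2$. Use (6) and $x^2/r\le(x-1)^2/r+2x$. The left side is at most

$$2(x-h)+\frac{(x-1)^2}r+(2h-h^2)+h^2\log r.$$

Here $2h-h^2\le0$, $h^2\le4(h-1)^2$ and $4\log r\le\Gamma(r)-1$.

The claims for $x=h=0$ follow from $\Gamma(r)\ge\log r\ge1-1/r$. □

A *discount* is a family of numbers $r_{aj}>0$, indexed by the pairs with $\hat p_{aj}>0$, such that

$$\Gamma_a:=\sum_j\hat p_{aj}\Gamma(r_{aj})\ge0\quad\text{for all }a.$$

It may depend on the data in any way. Its *excess* $s$ and *cost* $\Phi$ are

$$s_j=\frac1{d_j}\sum_{a\ni j}\frac{\hat p_{aj}}{p_{aj}r_{aj}}-1,\qquad \Phi_i=\frac1{d_i}\sum_{a\ni i}\Gamma_a .$$

Terms with $\hat p_{aj}=0$ are read as zero.

**Lemma 3.** *For every discount,*

$$\mathcal E(g)\le\pi\big(g^2(s+\Phi)\big), \tag{8}$$

$$\mathcal E(g)\le2V(g)+\pi\big(u^2(s+\Phi)\big). \tag{9}$$

*Proof.* Let $h_a=\sqrt{p_a(g^2)}$. By (3), stationarity of $\hat\pi$ reads $\hat\pi_j=\sum_a\nu_ah_a^2\hat p_{aj}$. So the two measures $\nu_ah_a^2\hat p_{aj}$ and $\nu_ap_{aj}g_j^2$ on pairs $(a,j)$ have the same marginals, namely $\nu_ah_a^2$ and $\hat\pi_j$. The function $2\log g_j-2\log h_a$ is finite on both supports, and so has the same integral under both:

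$$I:=\sum_{a,j}\nu_a\hat p_{aj}\,2h_a^2\log\frac{g_j}{h_a}=\sum_{a,j}\nu_ap_{aj}\,2g_j^2\log\frac{g_j}{h_a}.$$

Applying $\log z\ge1-1/z$ to the right side gives

$$I\ge\sum_a\nu_a\big(2h_a^2-2h_ap_a(g)\big)\ge\sum_a\nu_a\big(h_a^2-p_a(g)^2\big)=\mathcal E(g).$$

It remains to bound $I$ from above. By (3), every $\phi$ satisfies

$$\sum_{a,j}\frac{\nu_a\hat p_{aj}\phi_j}{r_{aj}}=\pi\big(\phi(1+s)\big),\qquad \sum_a\nu_ap_a(\phi)\Gamma_a=\pi(\phi\Phi). \tag{10}$$

Apply (6) to each term of $I$, use $\log r\le\Gamma(r)$, and take $\phi=g^2$ in (10). This gives (8).

Applying (7) instead gives

$$I\le2V(g)+\pi(u^2s)+\sum_a\nu_a\Big[2\big(p_a(g)-h_a\big)+p_a(u^2)-(h_a-1)^2\Big]+\sum_a\nu_a(h_a-1)^2\Gamma_a .$$

Expanding the squares shows that each bracket is zero. Since $h_a\ge p_a(g)$, this also shows that $(h_a-1)^2\le p_a(u^2)$. As $\Gamma_a\ge0$, the last sum is at most $\pi(u^2\Phi)$ by (10). This gives (9). □

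### A.3. A discount for small degrees

**Lemma 4** (Agrawal, 2020). *Let $\hat p$ be the empirical distribution of $L$ independent draws from a distribution $p$ on at most $m$ points. For $0\le x<L$,*

$$\mathbb E\exp\big(x\,\mathrm{KL}(\hat p\|p)\big)\le(1-x/L)^{-(m-1)}.$$

**Lemma 5.** *With probability at least $1-\delta$, there is a discount with $s_i\le0$ and $\Phi_i\le24(m+\Lambda/d_{\min})/L$ for all $i$.*

*Proof.* Take $r_{aj}=\hat p_{aj}/p_{aj}$, so that $s\le0$. Since $\sum_jp_{aj}(r_{aj}-1)=0$,

$$\Gamma_a=\sum_{j\in S_a}p_{aj}\big[r_{aj}\Gamma(r_{aj})-r_{aj}+1\big].$$

Let $\chi(r)=r\log r-r+1$. For $r\le e$, the bracket is $(r-1)^2$, which is at most $2e\chi(r)$ because $\chi''\ge1/e$ there. For $r>e$, the bracket is $\chi(r)+4r\log r\le(1+4e)\chi(r)$. Therefore

$$0\le\Gamma_a\le12\,\mathrm{KL}(\hat p_a\|p_a).$$

By Lemma 4 and independence,

$$\mathbb E\exp\Big(\frac L2\sum_{a\ni i}\mathrm{KL}(\hat p_a\|p_a)\Big)\le e^{md_i}.$$

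The exponent thus exceeds $md_i+\Lambda$ with probability at most $e^{-\Lambda}$. A union bound over $i$ finishes the proof. □

### A.4. A discount for large degrees

We use the following form of Talagrand's inequality.

**Lemma 6** (Klein & Rio, 2005). *Let $X_t$ be independent centered random vectors in $\mathbb R^n$, and let $\mathcal K$ be a compact set containing $0$. Suppose that $|X_t(\phi)|\le R$ and $\sum_t\mathrm{Var}\,X_t(\phi)\le v$ for all $\phi\in\mathcal K$. Then $Z=\sup_{\phi\in\mathcal K}\sum_tX_t(\phi)$ satisfies*

$$Z\le C\big(\mathbb EZ+\sqrt{vx}+Rx\big)$$

*with probability at least $1-e^{-x}$, for every $x>0$.*

**Lemma 7.** *Let $\tau=\mu/8$. With probability at least $1-\delta$, there is a discount with*

$$\max_is_i\le\tau,\qquad \pi(s)\le0,\qquad \max_i\Phi_i\le\frac{220(m+\Lambda)}{\mu N},\qquad \pi(s^2)\le\frac{C(m+\Lambda)}N.$$

*Proof.* For $x\ge0$ let

$$F_j(x)=\frac1{d_j}\sum_{a\ni j}\frac{\hat p_{aj}}{p_{aj}+x}-1.$$

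This function is continuous and nonincreasing, and it tends to $-1$. By (3), $F_j(0)=V_j/\pi_j$.

Let $\zeta_j$ be the least $x\ge0$ with $F_j(x)\le\tau$, and take $r_{aj}=1+\zeta_j/p_{aj}\ge1$. Then

$$s_j=F_j(\zeta_j)=\min\{V_j/\pi_j,\ \tau\},$$

which proves the first two claims.

*Step 1: joint moments of $\zeta$.* Fix a set $J$ of items and a vector $x$ that is positive on $J$ and zero elsewhere. For a comparison $t$ on $S_a$ with winner $y$, let

$$M_t=\exp\Big(\frac{x_y}{p_{ay}+x_y}-\sum_{j\in S_a}x_j\Big).$$

These variables are independent and at most $e$. Since $e^{z/(p+z)}\le1+z/p$,

$$\mathbb EM_t\le\Big(1+\sum_{j\in S_a}x_j\Big)\exp\Big(-\sum_{j\in S_a}x_j\Big)\le1.$$

Moreover, $\sum_t\log M_t=\sum_jLd_jx_jF_j(x_j)$. This is at least $\tau N\sum_jx_j$ if $\zeta_j>x_j$ for all $j\in J$.

Let $\mathcal A$ be an event that prescribes the winners of $q$ fixed comparisons. Markov's inequality gives

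$$\Pr(\zeta_j>x_j\text{ for all }j\in J\mid\mathcal A)\le\exp\Big(q-\tau N\sum_jx_j\Big).$$

For positive integers $q_j$, integrate this bound against $\prod_{j\in J}q_jx_j^{q_j-1}dx_j$ to get

$$\mathbb E\Big[\prod_{j\in J}\zeta_j^{q_j}\,\Big|\,\mathcal A\Big]\le e^q\prod_{j\in J}\frac{q_j!}{(\tau N)^{q_j}}. \tag{11}$$

*Step 2: the cost.* Fix $i$, and let $T$ be the set of the $Ld_i$ comparisons that involve $i$. Let $n_j$ be the number of these that involve $j$. Thus $n_j\le|T|$ and $\sum_jn_j\le m|T|$. Put

$$Y=\sum_{t\in T}\log r_{a(t)y_t},\qquad \alpha=\frac{\tau N}{2e|T|}\le1.$$

Since $(1+z)^\alpha\le1+\alpha z$ for $z\ge 0$,

$$e^{\alpha Y}\le\prod_{t\in T}\Big(1+\alpha\sum_{j\in S_{a(t)}}\frac{\mathbf 1[y_t=j]}{p_{a(t)j}}\,\zeta_j\Big).$$

Expand the product. Each term selects some comparisons and prescribes their winners. Call this event $\mathcal A$, and suppose that it prescribes $q_j$ wins for item $j$. The denominators in the term multiply to $\Pr(\mathcal A)$. So by (11), with $q=\sum_jq_j$, the term has expectation at most

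$$\prod_jq_j!\Big(\frac{e\alpha}{\tau N}\Big)^{q_j}=\prod_j\frac{q_j!}{(2|T|)^{q_j}}.$$

At most $\prod_jn_j^{q_j}/q_j!$ terms have a given vector $(q_j)$. Using $(1-z)^{-1}\le e^{2z}$ on $[0,\frac12]$, we obtain

$$\mathbb Ee^{\alpha Y}\le\prod_j\sum_{q\ge0}\Big(\frac{n_j}{2|T|}\Big)^q\le\exp\Big(\sum_j\frac{n_j}{|T|}\Big)\le e^m.$$

Hence, except with probability $e^{-\Lambda}$,

$$\Phi_i\le\frac{5Y}{|T|}\le\frac{10e(m+\Lambda)}{\tau N}.$$

A union bound proves the third claim, with failure probability $\delta/2$.

*Step 3: the excess.* For $\sigma>0$ let

$$Z=\sup\{V(\phi):\pi(\phi^2)\le\sigma^2,\ \|\phi\|_\infty\le1\}.$$

We have $V=\sum_tX_t$ with $X_t=\nu_{a(t)}(e_{y_t}-p_{a(t)})/L$. By (3), Lemma 6 applies with $R=2/N$ and $v=\sigma^2/N$. Also,

$$(\mathbb EZ)^2\le\sigma^2\sum_j\frac{\mathbb EV_j^2}{\pi_j}\le\frac{\sigma^2}L\sum_a\nu_a\sum_{j\in S_a}\frac1{d_j}\le\frac{\sigma^2m}N.$$

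Take $\sigma^2=C(m+\Lambda)/N$ with $C$ large. Then $Z\le\sigma^2$ except with probability $e^{-\Lambda}\le\delta/2$.

Suppose that $\pi(s^2)>\sigma^2$. Since $|s_j|\le1$, the vector $\phi=\sigma s/\sqrt{\pi(s^2)}$ is feasible. Since $V_js_j\ge\pi_js_j^2$, it has $V(\phi)\ge\sigma\sqrt{\pi(s^2)}>\sigma^2$. So $Z\le\sigma^2$ implies $\pi(s^2)\le\sigma^2$, which is the last claim. □

### A.5. Completing the proof

*Part (a).* Suppose first that $\mu d_{\min}\le1$. Lemma 5 and (8) give $\mathcal E(g)\le24(m+\Lambda)/L$, and (5) gives the claim.

Now suppose that $\mu d_{\min}>1$, and use Lemma 7. By $2us\le\tau u^2+s^2/\tau$ and (5),

$$\pi(g^2s)=\pi(s)+2\pi(us)+\pi(u^2s)\le2\tau\,\pi(u^2)+\frac{\pi(s^2)}\tau\le\frac{\mathcal E(g)}2+\frac{\pi(s^2)}\tau.$$

So (8) gives

$$\mathcal E(g)\le\frac{2\pi(s^2)}\tau+2\max_i\Phi_i\le \frac{C(m+\Lambda)}{\mu N},$$

and (5) again gives the claim.

*Part (b).* Under (2), with probability at least $1-\delta$, Lemma 5 or Lemma 7 supplies a discount with $s_i+\Phi_i\le\mu/4$ for all $i$. Then (9) and (5) give

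$$\mathcal E(g)\le2\|V\|_*\sqrt{\mathcal E(g)}+\tfrac12\mathcal E(g).$$

Hence $\mathcal E(g)\le16\|V\|_*^2$, and on this event

$$\|\hat{\mathbf w}-\mathbf w\|_{TV}^2\le\frac{32\rho}\mu\|V\|_*^2.$$

Off this event the loss is at most $1$. Take expectations, and use Lemma 1 together with $\rho\nu_a=W_a/d_{\min}$. □

## B. Proof of Theorem 2

We use the matrix Bernstein inequality.

**Lemma 8** (Tropp, 2012, Theorem 1.6). *Let $B_t$ be independent centered random operators on a Euclidean space of dimension at most $n$. Suppose that $\|B_t\|\le R$, and that $\sum_t\mathbb EB_tB_t^*$ and $\sum_t\mathbb EB_t^*B_t$ have norm at most $v$. Then, with probability at least $1-\delta$,*

$$\Big\|\sum_tB_t\Big\|\le C\big(\sqrt{v\Lambda}+R\Lambda\big).$$

*Proof of Theorem 2.* Work in the space $\{\phi:w(\phi)=0\}$ with inner product $\langle\phi,\phi'\rangle=\phi^\top\mathbf H\phi'$. With $\beta=1/\gamma_2$,

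$$W_ap_a(\phi^2)\le w(\phi^2)\le\beta\|\phi\|^2. \tag{12}$$

The vector $f=\hat{\mathbf w}/\mathbf w-1$ lies in this space. Stationarity reads $d_j\hat w_j=\sum_aW_a(1+p_a(f))\hat p_{aj}$. Testing against $\phi$ gives

$$\langle f,\phi\rangle=\sum_aW_a\big(1+p_a(f)\big)(\hat p_a-p_a)(\phi).$$

For a comparison $t$ on $S_a$, define $x_a$ and $z_t$ by

$$\langle x_a,\phi\rangle=\sqrt{W_a}\,p_a(\phi),\qquad \langle z_t,\phi\rangle=\sqrt{W_a}\,\big(\phi_{y_t}-p_a(\phi)\big).$$

Then $f=\psi+Bf$, where

$$\psi=\frac1L\sum_t\sqrt{W_{a(t)}}\,z_t,\qquad B=\sum_tB_t,\qquad B_t=\frac1Lz_t\langle x_{a(t)},\cdot\rangle .$$

By (12), $\|x_a\|^2\le\beta$ and $\|z_t\|^2\le\beta/p_{\min}$. Also, $\mathbb E\|z_t\|^2=\ell_{a(t)}$ and $L^{-1}\sum_t\mathbb E\langle z_t,\phi\rangle^2=\|\phi\|^2$. Hence

$$\|B_t\|\le\frac\beta{Lp_{\min}},\qquad \Big\|\sum_t\mathbb EB_tB_t^*\Big\|\le\frac\beta L,\qquad \sum_t\mathbb E\|B_t\phi\|^2=\frac1L\sum_a\ell_aW_ap_a(\phi)^2.$$

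To bound the last sum, note that $\mathbf H$ is the Laplacian of a multigraph. For each $a$ and each pair $\{i,j\}\subseteq S_a$, it has an edge with label $a$ and conductance $W_ap_{ai}p_{aj}$. Draw a spanning tree with probability proportional to the product of its conductances. By Kirchhoff's formula (Lyons & Peres, 2016, Chapter 4), an edge is included with probability equal to its conductance times the effective resistance between its ends.

Root the tree at item $1$. Let $\omega_{ai}$ be the probability that $i$ has a parent edge with label $a$. Then $\sum_{i\in S_a}\omega_{ai}=\ell_a$ and $\sum_a\omega_{ai}\le1$. By (12), the resistance between $i$ and $j$ is at most $\beta(1/w_i+1/w_j)$. Therefore

$$\omega_{ai}\le\beta\big(1+|S_a|p_{ai}\big)\le\frac{2\beta p_{ai}}{p_{\min}}.$$

Using $W_a\le w_i/p_{\min}$ for $i\in S_a$, we get

$$\sum_a\ell_aW_ap_a(\phi)^2\le2\sum_{a,i}\omega_{ai}W_a\Big[\phi_i^2+\big(\phi_i-p_a(\phi)\big)^2\Big]\le\frac{2w(\phi^2)+4\beta\|\phi\|^2}{p_{\min}}\le\frac{6\beta\|\phi\|^2}{p_{\min}}.$$

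By Lemma 8 and the assumption on $L$, with probability at least $1-\delta$,

$$\|B\|^2\le \frac{C\beta\Lambda}{Lp_{\min}}\le\frac14.$$

On this event $\|f-\psi\|\le2\|B\|\|\psi\|$, so

$$4\|\hat{\mathbf w}-\mathbf w\|_{TV}^2\le w(f^2)\le2w(\psi^2)+\frac{C\beta^2\Lambda}{Lp_{\min}}\|\psi\|^2.$$

Finally, $\mathbb E\langle\psi,\phi\rangle^2\le W_{\max}\|\phi\|^2/L$ for every $\phi$. Expanding $\psi$ in eigenvectors of $\mathrm{diag}(\mathbf w)^{-1}\mathbf H$ gives

$$\mathbb Ew(\psi^2)\le\frac{W_{\max}}L\sum_{i\ge2}\frac1{\gamma_i},\qquad \mathbb E\|\psi\|^2\le \frac{nW_{\max}}L.$$

Taking expectations completes the proof. □

## C. Proof of Theorem 3

By (4), to show that $\mu\ge\mu_0$ it suffices to check that

$$\phi^\top\mathbf H\phi\ge\mu_0\sum_jd_jw_j\phi_j^2 \tag{13}$$

for every $\phi$, after adding a constant of our choice to $\phi$. This condition is unchanged by rescaling $\mathbf w$.

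### C.1. Proof of part (a)

*The design.* Put

$$\eta=8\mu_0,\qquad k'=\lceil2\eta k\rceil\le k,\qquad \theta=\frac{\eta k}{k'}\in\Big[\eta,\frac12\Big],\qquad J=\Big\lfloor\frac{\rho_0k}{k'}\Big\rfloor\ge2,\qquad M=J(m-1).$$

Take a hub and $M$ disjoint clusters of $m$ items. Each cluster has a distinguished item, its *connector*. List each cluster $k$ times. Split the connectors into $J$ groups of size $m-1$, and list each group, together with the hub, $k'$ times.

The degrees are $k$, $k+k'$ and $Jk'$. All lie in $[k,\rho_0k]$, so $d_{\min}\ge k$ and $\rho\le\rho_0$. There are $1+Mm\le\rho_0m^2/\mu_0\le n$ items.

*The weights.* The hub has weight $1/2$. Form $\lfloor M/2\rfloor$ pairs of clusters. Given $\xi\in(0,\frac12]$ and signs $\sigma_q\in\{\pm1\}$, give the two clusters of pair $q$ the masses $(1\pm\sigma_q\xi)/(2M)$. An unpaired cluster has mass $1/(2M)$. In each cluster, the connector holds a fraction $\theta$ of the mass, and the other items share the rest equally.

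*The spectral gap.* Let $\phi$ vanish at the hub. Consider a cluster of mass $x$ with connector $v$. Let $\bar\phi$ and $D$ be the mean and variance of $\phi$ under the normalized weights of the cluster. We have

$$\phi^\top\mathbf H_a\phi=\sum_{\{i,j\}\subseteq S_a}\frac{w_iw_j}{W_a}(\phi_i-\phi_j)^2$$

and $W_a\le1$. So the pairs inside the cluster, together with the pair formed by $v$ and the hub, contribute at least

$$kxD+\tfrac12k'\theta x\phi_v^2=kx\big(D+\tfrac\eta2\phi_v^2\big)$$

to $\phi^\top\mathbf H\phi$. Since $\theta(\phi_v-\bar\phi)^2\le D$, the contribution of the cluster to $\sum_jd_jw_j\phi_j^2$ is at most

$$2kx(D+\bar\phi^2)\le2kx\Big(\big(1+\tfrac2\theta\big)D+2\phi_v^2\Big)\le\frac8\eta\,kx\big(D+\tfrac\eta2\phi_v^2\big).$$

Summing over clusters proves (13). So all these instances belong to $\mathcal C$.

*The risk.* We apply Assouad's method. For weights $\mathbf w,\mathbf w'$ with totals $W,W'$ on a set $S$, the divergence of one comparison on $S$ is

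$$\frac1W\sum_{j\in S}w_j\log\frac{w_j}{w_j'}+\log\frac{W'}W\le\frac1W\sum_{j\in S}\frac{(w_j-w_j')^2}{w_j'},$$

by $\log z\le z-1$.

Flipping one sign leaves the laws of all comparisons inside clusters unchanged. It changes two connector weights by $\theta\xi/M$ each, and these weights are at least $\theta/(4M)$. Each connector takes part in $k'L$ comparisons with the hub, and in these $W\ge1/2$. The total divergence is therefore at most

$$2k'L\cdot\frac{8\theta\xi^2}M=\frac{16\eta kL\xi^2}M.$$

Choose $\xi^2=\min\{1/4,\ M/(32\eta kL)\}$. By Pinsker's inequality, the two laws of the data are within total variation distance $1/2$.

The two possible masses of the first cluster in pair $q$ differ by $\xi/M$. Under uniformly random signs, any estimate of this mass thus has expected absolute error at least $\xi/(4M)$. Summing over the pairs gives

$$\mathcal R(L)\ge\frac12\Big\lfloor\frac M2\Big\rfloor\frac\xi{4M}\ge\frac\xi{24}.$$

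Finally, $M\ge\rho_0km/(4k')$ and $k'\le16(1+\mu_0k)$, which gives the claim. □

### C.2. Proof of part (b)

*The design.* Let $K=\lfloor n/m\rfloor$ and $\theta=100\mu_0\le1/2$. For each $t\in\mathbb Z_K$, take a group $U_t$ of $m-1$ items and a connector $v_t$. List both $U_t\cup\{v_t\}$ and $U_{t+1}\cup\{v_t\}$ exactly $k$ times. All degrees equal $2k$, so $\rho=1$.

*The weights.* For $r\in\mathbb Z_K$, define $\mathbf w^r$ as follows, up to normalization. For $0\le t<K$, the group $U_{r+t}$ has mass $2^{-t}$, shared equally, and $v_{r+t}$ has weight $\theta2^{-t}$. The weights thus halve at each step around the cycle, and jump back up at the unknown position $r$.

*The spectral gap.* By symmetry, take $r=0$. Let $\bar\phi_t$ and $D_t$ be the mean and variance of $\phi$ on $U_t$, and arrange that $\bar\phi_0=0$. A set made of a group $U_t$ of mass $x$ and a connector $v$ of weight $y$ contributes

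$$xD_t+\frac{xy}{x+y}(\phi_v-\bar\phi_t)^2$$

to $\phi^\top\mathbf H\phi$. Hence $\phi^\top\mathbf H\phi\ge kQ$, where

$$Q=\sum_{t=0}^{K-1}2^{-t}\Big[D_t+\frac\theta2(\phi_{v_t}-\bar\phi_t)^2\Big]+\sum_{t=0}^{K-2}2^{-t}\,\frac\theta2(\phi_{v_t}-\bar\phi_{t+1})^2.$$

The increments $\Delta_t=\bar\phi_{t+1}-\bar\phi_t$ satisfy $\sum_{t\le K-2}2^{-t}\Delta_t^2\le4Q/\theta$. Moreover,

$$2^{-t/2}|\bar\phi_t|\le\sum_{l<t}2^{-(t-l)/2}\,2^{-l/2}|\Delta_l|.$$

Since $(\sum_{l\ge1}2^{-l/2})^2\le6$, Young's convolution inequality gives $\sum_t2^{-t}\bar\phi_t^2\le24Q/\theta$. Therefore

$$\sum_jd_jw_j\phi_j^2\le2k\sum_t2^{-t}\Big[D_t+2\theta(\phi_{v_t}-\bar\phi_t)^2+2\bar\phi_t^2\Big]\le\frac{100kQ}\theta.$$

This proves (13).

*The risk.* Define a reference law $\mathbb Q$ with independent outcomes. Under $\mathbb Q$, each $v_t$ wins at odds $\theta$ against $U_t$ and at odds $2\theta$ against $U_{t+1}$. When it loses, the winner is uniform in the group.

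The law $\mathbb P_r$ of the data under $\mathbf w^r$ differs from $\mathbb Q$ only in the $kL$ comparisons on $U_r\cup\{v_{r-1}\}$. There the odds of the connector are below $2\theta$, so each outcome has likelihood ratio at most $1+2\theta$. Hence $\mathbb P_r\le e^{2\theta kL}\,\mathbb Q$.

The set $U_r\cup\{v_r\}$ has mass greater than $1/2$ under $\mathbf w^r$, and at most half as much under any other $\mathbf w^{r'}$. So for any estimator $\tilde{\mathbf w}$, the events $E_r=\{\|\tilde{\mathbf w}-\mathbf w^r\|_{TV}\le1/8\}$ are disjoint. It follows that

$$\min_r\mathbb P_r(E_r)\le\frac{e^{2\theta kL}}K\le\frac{\sqrt n}K\le\frac12,$$

where we used $L\le\log n/(400\mu_0k)$ and $n\ge400m^2$. The risk at the minimizing $r$ is at least $1/16$. □

## D. Proof of Corollary 1

The lower bound follows from the two parts of Theorem 3.

For the upper bound, apply Theorem 1(b) with $\delta=\varepsilon^2/2$, so that $\Lambda\le\log n+\log(4/\varepsilon^2)$. The mean squared error is at most $\varepsilon^2$ once $L\ge128A$ and (2) holds.

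The term $\log(4/\varepsilon^2)$ contributes $O(A)$ to the first expression in (2), because $2k\ge1+\mu_0k$. It contributes $O(A)$ to the second if $\mu_0k\ge1$. If $\mu_0k<1$, the first expression, evaluated at $(\mu_0,k)$, is the smaller one. This proves the upper bound.

For the last statement, use the first expression when $\mu_0k\le1$ or $\log n\ge mk$, and the second in the other two cases. □
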